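# Non-smooth stochastic approximation with the accuracy of empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an expected convex loss in dimension $d$ from a stream of $n$ independent observations. The empirical risk minimizer (ERM) adapts to whatever structure the problem has, but it needs the whole sample. Algorithms that spend $O(d)$ operations per observation have been shown to match it only under curvature or smoothness assumptions. We give a single-pass algorithm, with $O(d)$ memory and $O(d)$ operations per observation, that competes with the ERM on *every* convex Lipschitz problem. Its excess risk is at most six times the optimism of the ERM (the expected gap between optimal risk and training error, maximized over sample sizes after rescaling), plus a remainder $\tilde O(\sqrt d/n)$. This remainder is optimal up to logarithms, and it falls to $\tilde O(d/\mu n^2)$ when the risk has an unknown quadratic growth $\mu$. With $d$ in place of $\sqrt d$, the excess risk is at most that of the ERM on $(1-\varepsilon)n$ observations, *with constant one*, plus $\varepsilon$ times the optimism.

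## 1 Introduction

There are two classical ways to minimize a convex risk $F(\theta)=\mathbb E f(\theta,\xi)$ from data. One stores the sample and minimizes the empirical risk. The other, stochastic approximation [1], makes a cheap update for each observation and then discards it. A basic question of large-scale learning is how much accuracy the second approach gives up [2].

In the worst case over Lipschitz losses it gives up nothing, since stochastic gradient descent has the minimax rate $O(1/\sqrt n)$ [3]. Most problems are easier than the worst case, however, and the ERM benefits from this automatically. For stochastic approximation, faster rates have been obtained one class of problems at a time.

Averaging is asymptotically efficient for smooth risks with an invertible Hessian [4]. Bach and Moulines [5] obtained the rate $O(1/n)$ with no dependence on the smallest Hessian eigenvalue, for least-squares and, under additional moment conditions, for logistic regression. Frostig et al. [6] matched the leading constant of the ERM under strong convexity, smoothness and self-concordance; see [7, 8] for recent results on smooth problems. For constrained or non-smooth problems, there are asymptotic results under second-order regularity [9, 10], an adaptive method in dimension one [11], and multi-pass methods for regular risks [12]. Second-order online methods reach fast rates under exp-concavity or Bernstein conditions, at a cost of order $d^2$ per observation [13, 14, 15].

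We show that convexity and Lipschitz continuity suffice. Section 2 compares one algorithm with the ERM, problem by problem, and derives consequences for specific losses. Section 3 describes the algorithm. As in [5], it combines a constant step-size, averaging and a support point. Its main device is a slight reweighting of the gradients, after which the variance term of stochastic gradient descent scales with the dimension instead of the number of steps. All proofs are in the appendix.

## 2 Competing with the empirical risk minimizer

### 2.1 Convergence in expectation

We work under the following assumptions.

- **(A1)** $\Theta\subset\mathbb R^d$ is convex and compact, with diameter $D>0$ and Euclidean projection $\Pi$.
- **(A2)** The observations $\xi_1,\dots,\xi_n$ are independent copies of $\xi$, and $n\ge3$.
- **(A3)** Each $f(\cdot,\xi)$ is convex and $G$-Lipschitz on $\mathbb R^d$, and each $f(\theta,\cdot)$ is integrable. We can evaluate a jointly measurable subgradient $f'(\theta,\xi)$.

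**Discussion of assumptions.** No differentiability, curvature or noise condition is imposed, and the minimizer need not be unique. The logistic, hinge and quantile losses with bounded features are covered. So is the square loss with bounded data, once it is extended affinely outside the range of predictions.

Fix $\theta_*\in\arg\min_\Theta F$ and let $\mathcal E(\theta)=F(\theta)-F(\theta_*)$. Let $F_k$ be the empirical risk of $k$ observations, and let $\theta_k^{\rm erm}$ be *any* measurable minimizer of $F_k$ on $\Theta$. Our bounds involve two quantities, neither of which is known to the algorithm.

The first is the *optimism* of the ERM [16], together with its envelope:
$$\Delta_k=F(\theta_*)-\mathbb E\min_\Theta F_k\ \ge 0,\qquad \bar\Delta_n=\max_{1\le k\le n}\frac kn\,\Delta_k .$$
The optimism is at most the expected gap between the test and training errors of the ERM. Moreover, $k\Delta_k$ is at most the expected regret after $k$ rounds of *any* online algorithm playing in $\Theta$, because the expected cumulative loss of such an algorithm is at least $kF(\theta_*)$.

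The second measures the effect of a gradient error of size $\delta$:
$$\omega(\delta)=\inf_{\mu>0}\Big\{\frac{\delta^2}{\mu}+\sup_{\theta\in\Theta}\big[\mu\|\theta-\theta_*\|^2-\mathcal E(\theta)\big]\Big\}.$$
We always have $\omega(\delta)\le2\delta D$. If $\mathcal E(\theta)\ge\mu\|\theta-\theta_*\|^2$ on $\Theta$, we also have $\omega(\delta)\le\delta^2/\mu$.

Let $\hat\theta\in\Theta$ be the output of the algorithm of Section 3, whose inputs are $\Theta$, $G$, $n$ and a parameter $\varepsilon\in(0,1/4]$. It reads each observation once and stores $O(d)$ real numbers. Per observation, it uses $O(d)$ operations and at most two subgradients, one projection and one monotone scalar equation. Throughout, $C$ denotes a universal constant and $\Lambda$ a factor of the form $C(\varepsilon^{-1}\log n)^C$.

**Theorem 1.** *Assume (A1–3). Then*
$$\mathbb E\,\mathcal E(\hat\theta)\le 6\,\bar\Delta_n+\Lambda\,\omega\Big(\frac{G\sqrt d}{n}\Big)\le 6\,\bar\Delta_n+2\Lambda\,\frac{GD\sqrt d}{n}.$$

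The sampling error of the gradient is typically of order $G/\sqrt n$. The restriction to one pass and linear memory costs only as much as a gradient error of order $G\sqrt d/n$. Since $2GD\sqrt d\le d+G^2D^2$, the remainder has the form of the least-squares bound of [5], now for every loss.

**Optimality of the remainder.** Only the logarithmic factor can be improved, even with unlimited computation.

**Proposition 1.** *Let $n\ge d$ and let $\Theta$ be a cube. For every estimator, there is a problem satisfying (A1–3), with $\Delta_k=0$ for all $k$, on which its expected excess risk is at least $GD\sqrt d/(8n)\ge\omega(G\sqrt d/n)/16$.*

### 2.2 Matching the leading constant

With a larger remainder, we can compare with the actual excess risk of the ERM.

**Theorem 2.** *Assume (A1–3). Then*
$$\mathbb E\,\mathcal E(\hat\theta)\le\mathbb E\,\mathcal E\big(\theta^{\rm erm}_{\lfloor(1-\varepsilon)n\rfloor}\big)+\varepsilon\bar\Delta_n+\Lambda\,\omega\Big(\frac{Gd}{n}\Big).$$
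*Moreover, there is a fixed block of $m\ge(1-\varepsilon/2)n$ consecutive observations whose empirical risk $F_m$ satisfies*
$$\mathbb E\big[F_m(\hat\theta)-\min_\Theta F_m\big]\le\varepsilon\bar\Delta_n+\Lambda\,\omega\Big(\frac{Gd}{n}\Big).$$

The second statement says that the algorithm nearly minimizes the empirical risk of data that it no longer holds.

Subdifferentiation commutes with expectation [17]. There is therefore a measurable choice $f'_*(\xi)\in\partial f(\theta_*,\xi)$ with $\langle\mathbb Ef'_*(\xi),\theta-\theta_*\rangle\ge0$ on $\Theta$. Let $\Sigma$ be its covariance. Whenever this noise is non-degenerate, the last term in Theorem 2 is of lower order, whatever the shape of $F$.

**Corollary 1.** *Fix a problem satisfying (A1–3) with $\Sigma$ invertible, and take $\varepsilon=1/\log n$. As $n\to\infty$,*
$$\mathbb E\,\mathcal E(\hat\theta)\le\mathbb E\,\mathcal E\big(\theta^{\rm erm}_{\lfloor n-n/\log n\rfloor}\big)+o\big(\bar\Delta_n+1/n\big).$$

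### 2.3 Consequences for M-estimation

In this section we take $\varepsilon=1/4$, so that $\Lambda$ is polylogarithmic.

**Corollary 2.** *Assume (A1–3), and that $\mathcal E(\theta)\ge\frac12\langle\theta-\theta_*,H(\theta-\theta_*)\rangle$ on $\Theta$ for some $H\succ0$. Then*
$$\mathbb E\,\mathcal E(\hat\theta)\le\frac{3\operatorname{tr}\Sigma H^{-1}}{n}+\Lambda\min\Big\{\frac{GD\sqrt d}{n},\ \frac{G^2d}{\lambda_{\min}(H)\,n^2}\Big\}.$$

The losses may be non-smooth, as in quantile regression, and the first bound in the minimum does not depend on conditioning.

**Logistic regression.** Let the features $X$ have norm at most $R$, and let $\Theta$ contain the global minimizer. Self-concordance [18] gives $\mathcal E(\theta)\ge\langle\theta-\theta_*,F''(\theta_*)(\theta-\theta_*)\rangle/(2+RD)$. If $\mathbb E[X\otimes X]\preccurlyeq\rho F''(\theta_*)$, as assumed in [5], Corollary 2 gives
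$$\mathbb E\,\mathcal E(\hat\theta)\le\frac{3(2+RD)\rho d}{2n}+\Lambda\frac{RD\sqrt d}{n}.$$
The bound of [5] is cubic in $\rho$, quartic in $R\|\theta_0-\theta_*\|$, and needs a uniform kurtosis condition. On the other hand, it has no logarithms and does not require knowing $D$.

**Well-specified models.** Let $f$ be the negative log-likelihood of a correct model with parameter $\theta_*$. Likelihood ratios have mean at most one, so a net of radius $1/(nG)$ gives $k\Delta_k\le1+d\log(1+2nGD)$. Theorem 1 then gives $\tilde O((d+GD\sqrt d)/n)$ for every design.

**Exp-concave losses.** If the losses are $\eta$-exp-concave on $\Theta$, the regret bound for exponential weights [13] gives $\bar\Delta_n\le d(1+\log(n+1))/(\eta n)$. We obtain the rate $\tilde O(d/n)$ at linear cost per observation, the combination asked for in [19]. Any other regret bound transfers in the same way, however expensive the algorithm that achieves it.

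## 3 Reweighted constant-step-size algorithm

### 3.1 The basic recursion

Let $S$ be a convex function on $\mathbb R^d$, accessed through a measurable oracle with $\|g(x,\xi)\|\le G_1$ and $\mathbb Eg(x,\xi)\in\partial S(x)$. Given a center $c$, a number of steps $N\ge3$ and a tolerance $\lambda\in(0,1]$, set
$$a=\sqrt{\log N},\quad\bar\kappa=\frac{\lambda}{42a},\quad J=\lceil\log_2N\rceil,\quad\gamma=\frac{J+1}{\lambda N},\quad V=\sqrt{7\gamma Nd}.$$

A *phase* with scale $\sigma$ draws $z_0$ and $x_0$ independently and uniformly from the balls of center $c$ and radii $\sigma$ and $\sigma/N$, respectively. It then iterates
$$x_i=z_{i-1}+e^{-\gamma\tau_i}(x_{i-1}-z_{i-1}),\qquad h_i=\frac{\bar\kappa}{G_1}\,g(x_i,\xi_i),\qquad z_i=z_{i-1}-\sigma w_ih_i, \tag{1}$$
where the $\tau_i$ are independent exponential variables with mean one. Thus $z_i$ is a stochastic gradient iterate, and gradients are evaluated at its moving average $x_i$.

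**Weights.** Let $[t]$ be the projection of $t$ onto $[-7a,7a]$. For $0<\kappa\le\bar\kappa$, define $q_\kappa(t)>0$ by
$$\int_0^{q_\kappa(t)}e^{-[t]p-p^2/2}\,dp=\kappa. \tag{2}$$
At step $i$, put $\kappa_i=\|h_i\|$ and $s_i=\langle h_i,z_{i-1}-x_i\rangle/(\sigma\kappa_i)$. Let $t_i$ solve $t_i+q_{\kappa_i}(t_i)=s_i$, and set $w_i=q_{\kappa_i}(t_i)/\kappa_i$. The gradient step then moves the component of $(z-x_i)/\sigma$ along $h_i$ from $s_i$ to $t_i$. If $h_i=0$, set $w_i=1$ and $s_i=t_i=0$.

**Scales.** Phases $j=0,\dots,J$ use $\sigma_j=2^{j-J}D$. A phase $j<J$ ends as soon as $\|z_i-c\|\ge2V\sigma_j$. The run ends after $N$ steps in total, which we number consecutively in the following statement.

**Theorem 3.** *The weights satisfy $|w_i-1|\le\lambda$. If $S\ge0$, then for every $u$ with $\|u-c\|\le D$,*
$$\frac1N\,\mathbb E\sum_{i=1}^Nw_i\langle g(x_i,\xi_i),x_i-u\rangle\le\lambda S(c)+CG_1\frac{\log^2N}{\lambda^2}\Big[\frac{\sqrt d\,\|u-c\|}{N}+\frac{dD}{N^2}\Big].$$

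**Relationship with the online Newton step of [5].** For moderate $s_i$, expanding (2) gives $w_ih_i\approx h_i+(h_i\otimes h_i)(z_{i-1}-x_i)/(2\sigma)$. This is the recursion of [5] that linearizes the gradient around the averaged iterate, with an outer product of gradients in place of the Hessian.

**Proof technique.** We view $z-x$ as a velocity. The weights balance the kinetic energy injected by a gradient step against a change of volume in $\mathbb R^{2d}$, and the total logarithmic change of volume is $\tilde O(d)$. Several ingredients come from earlier work. Gradients at the average appear in [20], and exponential steps for non-smooth functions in [21]. Sampling algorithms compensate gradient noise by friction [22] or by exact jump rules [23]. The volume argument is a form of Jarzynski's identity [24]. Step-sizes driven by the distance traveled are used in [25].

### 3.2 Choice of support points

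The weights introduce a bias, which we control by variance reduction [26, 6]. Set
$$\alpha=\frac{c_0\,\varepsilon^3}{\log n},\quad\lambda=\frac\alpha8,\quad K=\lceil2\log_2n\rceil,\quad N=\Big\lfloor\frac{\varepsilon n}{4K+2}\Big\rfloor,\quad m=n-(2K+1)N,$$
where $c_0$ is a small universal constant; in particular $\alpha\le1/40$. Let $\operatorname{dist}(x)=\|x-\Pi x\|$, with subgradient $\operatorname{dist}'(x)=(x-\Pi x)/\operatorname{dist}(x)$ outside $\Theta$ and $0$ on $\Theta$.

An *epoch* with support point $y$ and batch size $k$ has three steps.

1. Compute the average $\bar g$ of $f'(y,\xi)$ over $k$ new observations.
2. On $N$ further observations, run the procedure of Section 3.1 with $c=\Pi y$, $G_1=9G$ and
$$g(x,\xi)=\bar g+(1+\alpha)\big[f'(x,\xi)-f'(y,\xi)\big]+5G\operatorname{dist}'(x). \tag{3}$$
3. Return $y^+=x_I$, where $I$ is drawn in advance uniformly from $\{1,\dots,N\}$.

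Starting from any $\theta_0\in\Theta$, the algorithm runs $K$ epochs with batch size $N$, then one epoch with batch size $m$. It outputs the projection $\hat\theta$ of the last point. If $N<100$, it outputs $\theta_0$.

The factor $1+\alpha$ in (3) adds to the objective a small multiple of the Bregman divergence from $y$. This term absorbs both the bias of the weights and the noise caused by a support point near a kink.

## 4 Conclusion

On every convex Lipschitz problem, one pass with linear memory competes with empirical risk minimization, up to a remainder of order at most $1/n$ and logarithmic factors. The results hold in expectation and in exact arithmetic, and we have not optimized the powers of $\log n$ and $\varepsilon$. Questions left open include (a) whether the term $\varepsilon\bar\Delta_n$ in Theorem 2 can be removed, which matters for nearly flat risks, where the optimism may far exceed the excess risk of the ERM; (b) whether $d$ can be replaced by $\sqrt d$ in that theorem; (c) high-probability bounds and unbounded gradients; and (d) practical versions of the recursion (1).

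---

## Appendix A. Proof of Theorem 3

### A.1 A scalar inequality

**Lemma 1.** *Let $0<\kappa\le\bar\kappa$. The function $q=q_\kappa$ is well defined, continuous and non-decreasing, and $|q/\kappa-1|\le\lambda$. There is a function $r=r_\kappa$ with values in $[6/7,8/7]$ such that, for all $t$ and $s=t+q(t)$,*
$$\frac{t^2-s^2}2\le-\kappa s+\Big[\log\frac{r(t)}{1+q'(t)}+1-r(s)\Big]+\frac1N, \tag{4}$$
*with the convention $q'(\pm7a)=0$.*

For $\kappa=0$, we take $q=0$ and $r=1$, and (4) is trivial.

**Proof.** For $p\in[0,2\kappa]$, the exponent in (2) has absolute value at most $21a\kappa\le\lambda/2$. Hence $q$ exists and $q/\kappa\in[e^{-\lambda/2},e^{\lambda/2}]\subset[1-\lambda,1+\lambda]$. The integrand is non-increasing in $t$, so $q$ is non-decreasing. It is continuous, and smooth away from $\pm7a$. In particular $t\mapsto t+q(t)$ is an increasing bijection.

Let $\chi$ be the odd, absolutely continuous function with
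$$\chi'(t)=\mathbf 1_{|t|\ge5a}\min\big\{1,\ N^{-1}e^{a(|t|-5a)}\big\}.$$
Then $0\le\chi'\le a|\chi|+1/N$. The function $t-\chi(t)$ is odd and non-decreasing, equals $t$ on $[-5a,5a]$, and is constant on $[6a,\infty)$. Set $r(t)=1-\kappa(t-\chi(t))$, so that $|r-1|\le6a\kappa\le1/7$. With
$$\varphi(t)=\kappa s+\frac{t^2-s^2}2-\log r(t)+r(s)-1,$$
we must show that $\varphi(t)+\log(1+q'(t))\le1/N$.

*Case $|t|<7a$.* Equation (2) reads $\int_t^se^{-p^2/2}dp=\kappa e^{-t^2/2}$. Differentiating gives $(1+q'(t))e^{(t^2-s^2)/2}=1-\kappa t=r(t)-\kappa\chi(t)$. Therefore
$$\varphi(t)+\log(1+q'(t))=\kappa\chi(s)+\log\Big(1-\frac{\kappa\chi(t)}{r(t)}\Big)\le\kappa\Big[\chi(s)-\frac{\chi(t)}{r(t)}\Big].$$
Since $0\le s-t\le2\kappa$, Gronwall's inequality gives $\chi(s)\le\chi(t)+3\kappa(a|\chi(t)|+1/N)$. Since $\chi(t)(t-\chi(t))\ge5a|\chi(t)|$,
$$\frac{\chi(t)}{r(t)}=\chi(t)+\frac{\kappa\chi(t)(t-\chi(t))}{r(t)}\ge\chi(t)+4a\kappa|\chi(t)|.$$
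The quantity to be bounded is thus at most $3\kappa^2/N\le1/N$.

*Case $|t|\ge7a$.* Here $q'=0$. The first case, the inequality $q'\ge0$ and the continuity of $\varphi$ give $\varphi(\pm7a)\le1/N$. On each half-line, $q$, $r(t)$ and $r(s)$ are constant, so $\varphi$ is affine with slope $\kappa-q$. By (2), $q\ge\kappa$ on the right half-line and $q\le\kappa$ on the left one. Hence $\varphi\le1/N$ on both. ∎

### A.2 Analysis of one phase

**Lemma 2.** *Assume $S\ge0$. Consider a phase with scale $\sigma$, a stopping time $T\in\{1,\dots,N\}$, and $v=\|z_T-c\|/\sigma$. Then*
$$\mathbb E\sum_{i\le T}w_i\langle h_i,x_i-u\rangle\le\mathbb E\Big[\sigma\Big(V^2-\frac{v^2}2\Big)+(1+v)\|u-c\|\Big]+\frac{\bar\kappa S(c)}{\gamma G_1}.$$

**Proof.** We continue the recursion up to step $N$ regardless of $T$. Expanding squares around $x_i$ gives
$$\sigma w_i\langle h_i,x_i-c\rangle=\tfrac12\|z_{i-1}-c\|^2-\tfrac12\|z_i-c\|^2+\tfrac{\sigma^2}2(t_i^2-s_i^2).$$
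Also, $\|\sum_{i\le T}w_ih_i\|=\|z_0-z_T\|/\sigma\le1+v$. Hence
$$\sum_{i\le T}w_i\langle h_i,x_i-u\rangle\le\frac\sigma2(1-v^2)+(1+v)\|u-c\|+\sigma\sum_{i\le T}\frac{t_i^2-s_i^2}2. \tag{5}$$
We bound the last sum with (4). We use that the event $\{T\ge i\}$ is determined before $(\tau_i,\xi_i)$ is drawn, and that an exponential variable satisfies
$$\mathbb E\int_0^\tau\phi(p)\,dp=\mathbb E\phi(\tau)\quad\text{for bounded measurable }\phi. \tag{6}$$

*The term $-\kappa s$.* Define the flow $\Phi_p(x,z)=(z+e^{-\gamma p}(x-z),z)$. Along it, $x$ moves on a line with velocity $\gamma(z-x)$. By convexity, the derivative of $S(x)$ in $p$ equals $\gamma\langle\mathbb Eg(x,\xi),z-x\rangle$ for almost every $p$. By (6),
$$-\mathbb E\sum_{i\le T}\kappa_is_i=\frac{\bar\kappa}{\gamma\sigma G_1}\mathbb E[S(x_0)-S(x_T)]\le\frac{\bar\kappa S(c)}{\gamma\sigma G_1}+1, \tag{7}$$
where we used $S(x_0)\le S(c)+G_1\sigma/N$ and $\gamma N\ge1$.

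*The bracket in (4).* For a state $Y=(x,z)$ and an observation $\xi$, let $h=\bar\kappa g(x,\xi)/G_1$ and
$$R(Y,\xi)=r_{\|h\|}\Big(\frac{\langle h,z-x\rangle}{\sigma\|h\|}\Big),\qquad\bar R(Y)=\mathbb E_\xi R(Y,\xi)\in[6/7,8/7].$$
Write $Y_i=(x_i,z_i)=\mathcal C_{\xi_i}\Phi_{\tau_i}Y_{i-1}$, where $\mathcal C_\xi$ is the gradient step. This step fixes $x$ and applies the bijection $s\mapsto t$ to one coordinate of $z$. By Fubini's theorem, the change of variables formula holds for $Y_{i-1}\mapsto Y_i$, with Jacobian $e^{-\gamma d\tau_i}/(1+q'_{\kappa_i}(t_i))$. Define
$$M_i=\frac{e^{-\gamma d\tau_i}}{1+q'_{\kappa_i}(t_i)}\;R(Y_i,\xi_i)\,\exp\int_0^{\tau_i}\big(1-\bar R(\Phi_pY_{i-1})\big)dp.$$
We claim that, for measurable $\phi\ge0$,
$$\int\bar R(Y)\,\mathbb E[M_1\phi(Y_1)\mid Y_0=Y]\,dY=\int\bar R(Y)\phi(Y)\,dY. \tag{8}$$
Indeed, for fixed $(\tau,\xi)$, change variables to $Y'=\mathcal C_\xi\Phi_\tau Y$, and put $U=\mathcal C_\xi^{-1}Y'$. The left side becomes
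$$\int\phi(Y')\,\mathbb E_\xi\Big[R(Y',\xi)\int_0^\infty\bar R(\Phi_{-\tau}U)\,e^{-\int_0^\tau\bar R(\Phi_{-p}U)dp}\,d\tau\Big]dY'.$$
The integral over $\tau$ equals one, which proves (8).

Iterate (8) $j\le N$ times, with $\phi$ the indicator that $x$ and $z$ both lie within $(N+1)\sigma$ of $c$. Every trajectory of the phase stays in this set, whose volume is at most $(N+1)^{3d}$ times that of the support of $Y_0$. Hence $\mathbb E[M_1\cdots M_j]\le\frac43(N+1)^{3d}$. By Jensen's inequality,
$$\mathbb E\sum_{i\le T}\log M_i\le\log\sum_{j=1}^N\mathbb E[M_1\cdots M_j]\le5d\log(N+1).$$
Now $R(Y_i,\xi_i)=r_{\kappa_i}(t_i)$. By (6), the integral in $M_i$ has the same conditional mean as $1-r_{\kappa_i}(s_i)$. Thus the brackets in (4), summed up to $T$, have mean at most $5d\log(N+1)+\gamma Nd$.

Combine this with (4), (5) and (7). Since $\gamma N\ge\max\{3,\log(N+1)\}$, we have $\frac52+5d\log(N+1)+\gamma Nd\le V^2$, and the lemma follows. ∎

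### A.3 Putting things together

Apply Lemma 2 to each phase, conditionally on the past, and let $j_*$ be the last phase started. Each earlier phase has $v\ge2V$, so that $\sigma_j(V^2-v^2/2)\le-\sigma_jV^2$. On every trajectory, these terms therefore add up to at most
$$V^2\Big(\sigma_{j_*}-\sum_{j<j_*}\sigma_j\Big)=V^2\sigma_0\le V^2D/N,$$
without using the negative term $-\sigma_{j_*}v^2/2$ of the last phase.

A phase $j<J$ has $1+v\le2V+2$. In phase $J$, we have $\sigma_J=D\ge\|u-c\|$, so $(1+v)\|u-c\|-\sigma_Jv^2/2\le2\|u-c\|$. Altogether,
$$\mathbb E\sum_{i=1}^Nw_i\langle h_i,x_i-u\rangle\le\frac{V^2D}N+(J+1)\Big[(2V+2)\|u-c\|+\frac{\bar\kappa S(c)}{\gamma G_1}\Big].$$
Multiplying by $G_1/(\bar\kappa N)$ proves Theorem 3. ∎

## Appendix B. The linearized empirical risk

**Notation.** The factors $C$ and $\Lambda$ may change from line to line, and $C$ does not depend on $c_0$. Let $\delta_n=G\sqrt d/n$ and $\omega_n=\omega(\delta_n)$.

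We need two properties of $\omega$. First, for $W\ge0$, $\beta\in(0,1]$ and $\theta\in\Theta$, Young's inequality gives $W\|\theta-\theta_*\|\le\beta\mu\|\theta-\theta_*\|^2+W^2/(\beta\mu)$. Optimizing over $\mu$,
$$W\|\theta-\theta_*\|\le\beta\,\mathcal E(\theta)+\Big(1+\frac{W^2}{\beta\delta^2}\Big)\omega(\delta). \tag{9}$$
Second, some $\theta\in\Theta$ is at distance at least $D/2$ from $\theta_*$. Separating the cases $\mu\ge4G/D$ and $\mu<4G/D$ gives $\omega(\delta)\ge\frac{GD}4\min\{1,\delta^2/G^2\}$.

Theorems 1 and 2 are therefore trivial if $\sqrt d>n$ or $N<100$, since $\Lambda\omega_n\ge GD$ in both cases. We exclude these cases. Then $dGD/n^2\le4\omega_n$, and both $1/\alpha$ and $n/N$ are at most $\Lambda$. All sample sizes below lie between $N/6$ and $n$.

Define the Bregman divergences
$$b_y(x,\xi)=f(x,\xi)-f(y,\xi)-\langle f'(y,\xi),x-y\rangle\ge0,\qquad B_y(x)=\mathbb E\,b_y(x,\xi).$$
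Define $b_*$ and $B_*$ in the same way at $\theta_*$, using $f'_*$. The choice of $f'_*$ ensures $B_*\le\mathcal E$ on $\Theta$.

For a sample of size $k$, let $\zeta_k$ be the centered empirical mean of $f'_*(\xi)$, and set
$$L_k(\theta)=\mathcal E(\theta)+\langle\zeta_k,\theta-\theta_*\rangle,\qquad\ell_k=L_k-\min_\Theta L_k,$$
$$\Psi_k=\sup_{\theta\in\Theta}\big[\langle\zeta_k,\theta_*-\theta\rangle-\tfrac12\mathcal E(\theta)\big]\ge0,\qquad\psi_k=\mathbb E\Psi_k.$$
The function $L_k$ is the excess empirical risk with its noise linearized at $\theta_*$:
$$F_k(\theta)-F_k(\theta_*)-L_k(\theta)=\frac1k\sum_{i=1}^kb_*(\theta,\xi_i)-B_*(\theta). \tag{10}$$
Since $L_k\ge\mathcal E/2-\Psi_k$ and $-\Psi_k\le\min_\Theta L_k\le0$, we have
$$\mathcal E\le2\ell_k+2\Psi_k\ \text{ on }\Theta,\qquad\mathbb E\,\ell_k(u)\le\mathcal E(u)+\psi_k\ \text{ for fixed }u\in\Theta. \tag{11}$$

### B.1 Two stability lemmas

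The first lemma is the generalization property of differential privacy [27]. The Gaussian noise is used only in the analysis.

**Lemma 3.** *Let $\|h(\xi)\|\le2G$, and let $\zeta$ be the centered mean of $h(\xi_1),\dots,h(\xi_k)$. Let $Z$ be an independent standard Gaussian vector, $\nu=32G\sqrt{\log n}/(\alpha k)$, and $\tilde v$ a measurable function of $\zeta+\nu Z$. If $\phi$ takes values in $[0,1]$ and $\xi$ is a new observation, then*
$$\big|\mathbb E\phi(\tilde v,\xi_i)-\mathbb E\phi(\tilde v,\xi)\big|\le\alpha\,\mathbb E\phi(\tilde v,\xi)+n^{-8}.$$

**Proof.** Replacing $\xi_i$ by $\xi$ moves $\zeta$ by a distance $\nu p$, with $p\le\alpha/(8\sqrt{\log n})$. Given the observations, the log-likelihood ratio of either law of the noisy mean to the other is $\mathcal N(p^2/2,p^2)$ under the former. It exceeds $\log(1+\alpha)$ with probability at most $e^{-\alpha^2/(8p^2)}\le n^{-8}$. By exchangeability, each of the two expectations is thus at most $1+\alpha$ times the other, plus $n^{-8}$. ∎

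**Lemma 4.** *In the same setting, there is a random variable $W\ge0$ with $\mathbb EW^2\le\Lambda\delta_n^2$ such that*
$$|\langle\zeta,v\rangle|\le\alpha\,\mathbb E_\xi|\langle h(\xi),v\rangle|+W\|v\|\quad\text{for all }v\in\mathbb R^d.$$
*The same holds with $\alpha/2$ in place of $\alpha$.*

**Proof.** Write $|v|_h=\mathbb E_\xi|\langle h(\xi),v\rangle|$, and take $W=\sup_{\|v\|\le1}[\langle\zeta,v\rangle-\alpha|v|_h]\le4G$. By homogeneity,
$$W^2=\sup_{\|v\|\le4G}\big[2\langle\zeta,v\rangle-2\alpha|v|_h-\|v\|^2\big].$$
The right side is convex in $\zeta$, so adding $\nu Z$ to $\zeta$ can only increase its mean. Let $\tilde v$ be the maximizer after this perturbation. Applying Lemma 3 to the positive and negative parts of $\langle h(\xi),v\rangle/(8G^2)$ gives $\mathbb E\langle\zeta,\tilde v\rangle\le\alpha\mathbb E|\tilde v|_h+16G^2n^{-8}$. Since $2\nu\langle Z,\tilde v\rangle-\|\tilde v\|^2\le\nu^2\|Z\|^2$, we get $\mathbb EW^2\le\nu^2d+32G^2n^{-8}$. The argument is unchanged for $\alpha/2$. ∎

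### B.2 Comparison with the empirical risk

We use a theorem of Zhai [28, Theorem 1.1]. Let $X_1,\dots,X_k$ be i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$ and norm at most $b$. Then the quadratic Wasserstein distance between $k^{-1/2}\sum_iX_i$ and $\mathcal N(0,\Sigma)$ is at most $5b\sqrt d\,(1+\log k)/\sqrt k$.

By the triangle inequality, two samples of sizes $k'\le k$ can therefore be coupled so that
$$\mathbb E\big\|\zeta_k-\sqrt{k'/k}\;\zeta_{k'}\big\|^2\le\Lambda\delta_n^2. \tag{12}$$

**Lemma 5.** *For $N\le k\le n$, we have $\psi_k\le\frac{5n}{2k}\bar\Delta_n+\Lambda\omega_n$.*

**Proof.** Let $k'=\lfloor k/5\rfloor\ge0.19k$. We first show that
$$\mathbb E\sup_\Theta\big[\langle\zeta_{k'},\theta_*-\theta\rangle-(1+2\alpha)\mathcal E(\theta)\big]\le\Delta_{k'}+\Lambda\omega_n. \tag{13}$$
By convexity, we may add to $\zeta_{k'}$ the noise $\nu Z$ of Lemma 3. Let $\tilde\theta$ be the resulting maximizer. By (10) and Lemma 3 applied to $b_*/(2GD)$,
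$$\Delta_{k'}\ge\mathbb E[F_{k'}(\theta_*)-F_{k'}(\tilde\theta)]\ge\mathbb E\big[\langle\zeta_{k'},\theta_*-\tilde\theta\rangle-(1+\alpha)\mathcal E(\tilde\theta)\big]-2GDn^{-8}.$$
By (9), $\mathbb E\langle\nu Z,\theta_*-\tilde\theta\rangle\le\alpha\mathbb E\mathcal E(\tilde\theta)+\Lambda\omega_n$. Together these give (13).

Now use the coupling (12), with $\beta=\sqrt{k'/k}\le0.45$ and $W=\|\zeta_k-\beta\zeta_{k'}\|$. Since $\beta(1+2\alpha)+\alpha\le1/2$,
$$\langle\zeta_k,\theta_*-\theta\rangle-\tfrac12\mathcal E(\theta)\le\beta\big[\langle\zeta_{k'},\theta_*-\theta\rangle-(1+2\alpha)\mathcal E(\theta)\big]+W\|\theta-\theta_*\|-\alpha\mathcal E(\theta).$$
By (9) and (13), $\psi_k\le0.45\Delta_{k'}+\Lambda\omega_n$. We conclude with $\Delta_{k'}\le n\bar\Delta_n/k'$. ∎

The next lemma is needed only for Theorem 2.

**Lemma 6.** *There is a random variable $Q_k\ge0$ with $\mathbb EQ_k\le\Lambda\omega(Gd/n)$ such that*
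$$|F_k(\theta)-F_k(\theta_*)-L_k(\theta)|\le2\alpha\mathcal E(\theta)+Q_k\quad\text{for all }\theta\in\Theta.$$

**Proof.** Take a net of $\Theta$ with radius $D/n^2$ and at most $(3n^2)^d$ points. Let $W\in[0,2G]$ be the smallest number such that the absolute value of (10) is at most $\alpha B_*(\theta)+W\|\theta-\theta_*\|$ on the net. We have $0\le b_*(\theta,\xi)\le2G\|\theta-\theta_*\|$. Bernstein's inequality and a union bound give, for $p>0$,
$$\mathbb P\Big(W>\frac{4G(d\log(3n^2)+p)}{\alpha k}\Big)\le2e^{-p}.$$
Hence $\mathbb EW^2\le\Lambda(Gd/n)^2$. Since $b_*$ is $2G$-Lipschitz, passing from the net to $\Theta$ costs at most $8GD/n^2$. It remains to use $B_*\le\mathcal E$ and (9) with $\delta=Gd/n$. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1 Analysis of one epoch

We measure the quality of a support point $y$ relative to $u\in\Theta$ by
$$\Gamma_u(y)=\mathcal E(\Pi y)+G\operatorname{dist}(y)+B_y(u)+B_y(\theta_*).$$

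**Lemma 7.** *Consider an epoch with a fixed support point $y$ and a batch of size $k$. For every $\Theta$-valued measurable function $u$ of the batch,*
$$\mathbb E\big[\ell_k(\Pi y^+)+G\operatorname{dist}(y^+)+B_{y^+}(u)\big]\le C\,\mathbb E\ell_k(u)+C\alpha\big(\mathbb E\Gamma_u(y)+\psi_k\big)+\Lambda\omega_n.$$

**Proof.** *Moving the noise to $\theta_*$.* Let $\zeta^y=\bar g-\mathbb Ef'(y,\xi)$. Then $\zeta^y-\zeta_k$ is the centered mean of $h(\xi)=f'(y,\xi)-f'_*(\xi)$, and
$$\langle h(\xi),\theta-\theta_*\rangle=b_*(\theta,\xi)-b_y(\theta,\xi)+b_y(\theta_*,\xi).$$
The mean absolute value of this quantity is at most $\mathcal E(\theta)+B_y(\theta)+B_y(\theta_*)$. Apply Lemma 4 and (9), both with $\alpha/2$, and then (11). For all $\theta\in\Theta$, we get
$$|\langle\zeta^y-\zeta_k,\theta-\theta_*\rangle|\le2\alpha\ell_k(\theta)+\tfrac\alpha2B_y(\theta)+Q, \tag{14}$$
where $Q\ge0$ is a function of the batch and $\mathbb EQ\le2\alpha\psi_k+\alpha B_y(\theta_*)+\Lambda\omega_n$.

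*The surrogate objective.* Condition on the batch. The mean of (3) is a subgradient of the convex function
$$S(x)=\mathcal E(x)+\langle\zeta^y,x-\theta_*\rangle+\alpha B_y(x)+5G\operatorname{dist}(x)-\min_\Theta L_k+Q.$$
By (14), on $\Theta$,
$$(1-2\alpha)\ell_k+\tfrac\alpha2B_y\le S\le2\ell_k+2\alpha B_y+2Q. \tag{15}$$
The function $S-\frac\alpha2B_y-5G\operatorname{dist}$ is $4G$-Lipschitz. Comparing $x$ with $\Pi x$ gives, for all $x\in\mathbb R^d$,
$$S(x)\ge(1-2\alpha)\ell_k(\Pi x)+\tfrac\alpha2B_y(x)+G\operatorname{dist}(x)\ge0. \tag{16}$$

*The bias of the weights.* Fix $x$. The mean $\bar p=\mathbb E_\xi\langle g(x,\xi),x-u\rangle$ is at least $S(x)+B_x(u)-S(u)$, because the Bregman divergence of $S$ dominates that of $F$. Moreover, $\langle g(x,\xi),x-u\rangle=\bar p+(1+\alpha)(A-\mathbb E_\xi A)$, with
$$A=\langle f'(x,\xi)-f'(y,\xi),x-u\rangle=b_y(x,\xi)-b_y(u,\xi)+b_x(u,\xi).$$
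Let $w\in[1-\lambda,1+\lambda]$ be any weight, possibly depending on $\xi$. Since $p\mapsto p-\lambda|p|$ is increasing,
$$\begin{aligned}\mathbb E_\xi\big[w\langle g(x,\xi),x-u\rangle\big]&\ge\bar p-\lambda|\bar p|-3\lambda\mathbb E_\xi|A|\\&\ge(1-\lambda)[S(x)+B_x(u)]-(1+\lambda)S(u)-3\lambda[B_y(x)+B_y(u)+B_x(u)]\\&\ge\tfrac12\big[\ell_k(\Pi x)+G\operatorname{dist}(x)+B_x(u)\big]-2S(u)-\alpha B_y(u).\end{aligned}$$
The last line uses (16) and $(1-\lambda)\alpha/2\ge3\lambda$.

*Conclusion.* Apply this bound at every step and use Theorem 3. Given the batch,
$$\tfrac12\mathbb E\big[\ell_k(\Pi y^+)+G\operatorname{dist}(y^+)+B_{y^+}(u)\big]\le2S(u)+\alpha B_y(u)+\lambda S(\Pi y)+\Lambda\delta_n\|\Pi y-u\|+\Lambda\omega_n.$$
Bound $S(u)$ and $S(\Pi y)$ by (15), noting that $B_y(\Pi y)\le2G\operatorname{dist}(y)$. By (9) and (11),
$$\Lambda\delta_n\|\Pi y-u\|\le\alpha\big[\mathcal E(\Pi y)+2\ell_k(u)+2\Psi_k\big]+\Lambda\omega_n.$$
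Finally, average over the batch, using $\mathbb E\ell_k(\Pi y)\le\mathcal E(\Pi y)+\psi_k$. ∎

### C.2 Putting the epochs together

**Proposition 2.** *With $\ell_m$ defined from the last batch,*
$$\mathbb E\,\ell_m(\hat\theta)\le C\alpha(\psi_m+\psi_N)+\Lambda\omega_n.$$

**Proof.** Fix a deterministic $\bar u\in\Theta$. In each of the first $K$ epochs, apply Lemma 7 to $\bar u$ and to $\theta_*$, and use (11):
$$\mathbb E\Gamma_{\bar u}(y^+)\le C\big(\mathcal E(\bar u)+\psi_N\big)+C\alpha\,\mathbb E\Gamma_{\bar u}(y)+\Lambda\omega_n.$$
For small $c_0$ we have $C\alpha\le1/2$. Also, $2^{-K}\Gamma_{\bar u}(\theta_0)\le5GD/n^2$. The support point $y$ of the last epoch thus satisfies
$$\mathbb E\Gamma_{\bar u}(y)\le C\big(\mathcal E(\bar u)+\psi_N\big)+\Lambda\omega_n. \tag{17}$$

In the last epoch, let $u$ minimize $L_m$ on $\Theta$, and take $\bar u=\mathbb Eu$. By (11) and convexity, $\mathcal E(\bar u)\le\mathbb E\mathcal E(u)\le2\psi_m$. The function $B_y-F$ is affine and $u$ is independent of $y$, so $\mathbb E\Gamma_u(y)\le\mathbb E\Gamma_{\bar u}(y)+2\psi_m$. Since $\ell_m(u)=0$, Lemma 7 and (17) give the result. ∎

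We have $n/N\le C\varepsilon^{-1}\log n$. By Lemma 5, for small enough $c_0$,
$$\mathbb E\,\ell_m(\hat\theta)\le\frac{\varepsilon^2}{16}\bar\Delta_n+\Lambda\omega_n. \tag{18}$$

### C.3 Final bounds

**Proof of Theorem 1.** By (11), (18), Lemma 5 and $m\ge7n/8$,
$$\mathbb E\mathcal E(\hat\theta)\le2\mathbb E\ell_m(\hat\theta)+2\psi_m\le\Big(\frac1{128}+\frac{40}7\Big)\bar\Delta_n+\Lambda\omega_n.\qquad∎$$

**Proof of Theorem 2.** Let $k=\lfloor(1-\varepsilon)n\rfloor$ and $\beta=\sqrt{k/m}$. Since $m\ge(1-\varepsilon/2)n$, we have $1-\beta\ge\varepsilon/4$. By (12), we can couple the run of the algorithm with a sample of size $k$ so that $W=\|\zeta_m-\beta\zeta_k\|$ satisfies $\mathbb EW^2\le\Lambda\delta_n^2$. Let $\theta'$ be the ERM of that sample.

The definition of $\ell_m$ gives
$$\mathcal E(\hat\theta)-\mathcal E(\theta')+\langle\zeta_m,\hat\theta-\theta'\rangle\le\ell_m(\hat\theta).$$
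The inequality $F_k(\theta')\le F_k(\hat\theta)$ and Lemma 6 give
$$\mathcal E(\theta')-\mathcal E(\hat\theta)-\langle\zeta_k,\hat\theta-\theta'\rangle\le2\alpha\big[\mathcal E(\hat\theta)+\mathcal E(\theta')\big]+2Q_k.$$
Add $\beta$ times the second inequality to the first, and bound $W\|\hat\theta-\theta'\|$ with (9). Taking expectations,
$$(1-\beta)\,\mathbb E\big[\mathcal E(\hat\theta)-\mathcal E(\theta')\big]\le\mathbb E\ell_m(\hat\theta)+3\alpha\,\mathbb E\big[\mathcal E(\hat\theta)+\mathcal E(\theta')\big]+\Lambda\omega(Gd/n).$$
We may assume $\mathbb E\mathcal E(\theta')\le\mathbb E\mathcal E(\hat\theta)$, as there is nothing to prove otherwise. By (18) and Theorem 1, the right side is then at most $(\varepsilon^2/16+36\alpha)\bar\Delta_n+\Lambda\omega(Gd/n)$. For $\alpha\le\varepsilon^2/200$, dividing by $1-\beta$ gives the first claim.

For the second claim, let $\theta''$ minimize the empirical risk $F_m$ of the last batch. Lemma 6 and $F_m(\theta'')\le F_m(\theta_*)$ give $\mathcal E(\theta'')/2-\Psi_m\le L_m(\theta'')\le2\alpha\mathcal E(\theta'')+Q_m$. Hence $\mathcal E(\theta'')\le3(\Psi_m+Q_m)$. By Lemma 6 again,
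$$F_m(\hat\theta)-F_m(\theta'')\le\ell_m(\hat\theta)+2\alpha\big[\mathcal E(\hat\theta)+\mathcal E(\theta'')\big]+2Q_m.$$
By (18), Theorem 1 and Lemma 5, the mean of the right side is at most $(\varepsilon^2/16+30\alpha)\bar\Delta_n+\Lambda\omega(Gd/n)$. ∎

## Appendix D. Remaining proofs

**Proof of Proposition 1.** Let $\Theta=[-b,b]^d$ with $b=D/(2\sqrt d)$, and let $v$ be a uniformly random vertex. For each $j\le d$, the loss is $G|\theta_j-v_j|$ with probability $1/(2n)$; with the remaining probability it is zero. All losses vanish at $v$, so $\Delta_k=0$.

Coordinate $j$ is never observed with probability $(1-1/(2n))^n\ge1/2$. On that event, any estimate of $v_j$ has mean absolute error at least $b$. The excess risk, averaged over $v$, is thus at least $d\cdot\frac G{2n}\cdot\frac b2=\frac{GD\sqrt d}{8n}$. ∎

**Proof of Corollary 1.** Fix $\theta\in\Theta\setminus\{\theta_*\}$ and let $X=\langle\zeta_n,\theta_*-\theta\rangle$. Since $\Sigma$ is invertible and $f'_*$ is bounded, Hölder's inequality gives
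$$\mathbb EX_+\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{c_1\|\theta-\theta_*\|}{\sqrt n},$$
where $c_1>0$ depends only on the problem. By (10), $\Delta_n\ge\mathbb E[F_n(\theta_*)-F_n(\theta)]_+\ge\mathbb EX_+-2\mathcal E(\theta)$. Hence $\|\theta-\theta_*\|^2\le D\sqrt n\,(\Delta_n+2\mathcal E(\theta))/c_1$.

Taking $\mu=c_1n^{-3/4}/(2D)$ in the definition of $\omega$ gives $\omega(Gd/n)=O\big(n^{-1/4}(\Delta_n+1/n)\big)$. As $\Lambda$ is polylogarithmic, the claim follows from Theorem 2. ∎

**Proof of Corollary 2.** The assumption gives $\Psi_k\le\langle\zeta_k,H^{-1}\zeta_k\rangle$, so $\psi_k\le\operatorname{tr}(\Sigma H^{-1})/k$. By (11) and Proposition 2, for small enough $c_0$,
$$\mathbb E\mathcal E(\hat\theta)\le2\psi_m+C\alpha(\psi_m+\psi_N)+\Lambda\omega_n\le\frac{3\operatorname{tr}\Sigma H^{-1}}n+\Lambda\omega_n.$$
The final inequality also holds in the trivial cases excluded in Appendix B. It remains to use the two upper bounds on $\omega$ from Section 2.1. ∎
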